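# Tight Non-convex Convergence Rates for the Adaptive Gradient Method with Gradient Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

DecGD, introduced by Shao and Lin, scales each coordinate of a momentum step by a loss based vector. Its known non-convex rate $O(\log T/\sqrt T)$ depends on the dimension and assumes that this vector stays away from zero. We remove that assumption and determine the worst-case rate. For noise level $\sigma$ and momentum $\gamma$ below an explicit threshold, the average squared gradient norm is
$$O\Big(\frac1T+\frac{\sigma}{\sqrt T}+\sigma^2\gamma+\sigma^2\sqrt{\frac{\log(1/\delta)}T}\Big)$$
with probability $1-\delta$. This bound is dimension-free and needs neither bounded gradients nor bounded losses. No bounded learning rate schedule improves any of its terms, and the threshold cannot be raised. With decaying momentum, the exact rate in the original criterion is $\Theta(\sqrt{\log T/T})$. With mini-batches, DecGD attains the SGD rate $O(N^{-1/2})$ in the number $N$ of samples.

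## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_Z f(x;Z),$$
where $f$ is smooth, bounded below and possibly non-convex. In $T$ steps, stochastic gradient descent (SGD) reaches a squared gradient norm of order $1/\sqrt T$ [7]. This order is optimal under bounded variance [9, 10].

DecGD [1] adapts its learning rates through a vector $v_t$ that follows $\sqrt{f+c}$. Theorem 2 of [1] gives
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O(\log T/\sqrt T),$$
and its authors ask for a sharper analysis. That theorem assumes bounded gradients, bounded losses and a lower bound on $v_T$. The last assumption concerns the trajectory and cannot be checked in advance. When $v_t$ approaches zero, the method stops moving, however large the gradient is. We prove a lower bound on $v_t$ and show that its failure governs the rate.

**Contributions**

- We bound every coordinate of $v_t$ from below, for all $t$, with high probability. This gives dimension-free rates with no assumption on the trajectory (Theorem 1, Corollaries 1 and 2). We also remove the logarithm and the dimension under the hypotheses used in [1] (Proposition 1).
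- We prove matching lower bounds over all bounded deterministic learning rate schedules (Theorem 2).
- We show that convergence in expectation requires a schedule that depends on the horizon, and that the momentum threshold is sharp (Theorem 3).

**Related Work** The analysis in [1] follows Chen et al. [11]. The closest later work concerns AEGD [2] and its descendants, which have a similar auxiliary variable $r_t$, called the energy. Positive lower bounds on it are known without noise [2, 3, 4, 6]. With noise, the rates for AEGDM [3], SGEM [4] and VAV [5] contain $r_T$ or its negative moments. The lower bounds on $\mathbb E r_T$ in [3, 5] do not control these moments, and [4] lists the dependence as an open issue. We know of no earlier unconditional rate or lower bound for DecGD. For SGD, high probability rates without bounded gradients are proved in [8].

Several of our tools are borrowed. The comparison of the auxiliary variable with the decrease of $\sqrt{f+c}$ is due to Liu and Tian, who also derive a continuous-time conservation law with momentum [2, 3]. We use predictable surrogate step sizes as in [12], induction over good events as in [13], and Pinelis's hyperbolic cosine argument [14]. The lower bound for the term $\sigma/\sqrt T$ adapts a construction of Drori and Shamir [9].

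**Notation** Products, squares and minima of vectors are element-wise. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. We write $z_+=\max\{z,0\}$, and $\mathbb E_t$ is expectation given the first $t$ oracle calls. The letters $C$ and $c'$ denote positive constants that may change between occurrences.

## 2 DecGD

Let $\ell=\sqrt{f+c}$ and $\ell_1=\ell(x_1)$.

> **Algorithm 1** (DecGD [1]). Set $x_0=x_1$, $m_0=0$ and $v_0=w_0=\ell_1\mathbf 1$. For $t=1,2,\dots$:
> 1. Obtain an estimate $u_t$ of $\nabla\ell(x_t)$.
> 2. $m_t=\gamma_tm_{t-1}+u_t$.
> 3. $v_t=v_{t-1}+m_t(x_t-x_{t-1})$.
> 4. $w_t=\min\{w_{t-1},v_t\}$ if AMS is on, and $w_t=v_t$ otherwise.
> 5. $x_{t+1}=x_t-2\eta_tw_tm_t$.

The initialization $x_0=0$ of [1] agrees with ours when the origin is placed at $x_1$. All results hold for both settings of AMS.

**Gradient Decomposition** The method uses the identity $\nabla f=2\ell\nabla\ell$. The vector $w_t$ replaces the factor $\ell$, and $m_t$ replaces $\nabla\ell$.

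**Intuition** With small steps, no noise and constant momentum, $m_t\approx\nabla\ell/(1-\gamma)$. In one dimension, $v_t$ then falls $1/(1-\gamma)$ times as fast as $\ell$ and runs out at $\ell\approx\gamma\ell_1$. This suggests the momentum threshold below.

**Relevance and Difference** Steps 3 and 5 give
$$v_{t+1}=v_t-2\eta_tw_tm_tm_{t+1}.\tag{1}$$
The energy of AEGD loses a square at each step, so noise always depletes it. Equation (1) instead contains a product of consecutive estimates. Noise creates a drift proportional to the momentum, together with a fluctuation of either sign. These two effects produce the last two terms of our rate.

## 3 Convergence Analysis

### 3.1 Stochastic Non-convex Optimization

**Assumption 1.**

1. $\nabla f$ is $L$-Lipschitz, and $f+c\ge\ell_*^2$ for some $0<\ell_*<\ell_1$.
2. $u_t=\nabla\ell(x_t)+\xi_t$, where $\mathbb E_{t-1}\exp(\|\xi_t\|^2/\sigma^2)\le2$ and $\|\mathbb E_{t-1}\xi_t\|\le\omega\le\sigma$. The case $\sigma=0$ means $\xi_t=0$.
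3. The schedules are deterministic, with $\eta_t\ge0$ and $1>\bar\gamma\ge\gamma_1\ge\gamma_2\ge\dots\ge0$.

With exact loss values and gradient noise $\zeta_t$, we have $\xi_t=\zeta_t/(2\ell(x_t))$. The bounded unbiased noise of [1] is therefore a special case with $\omega=0$.

**Lemma 1.** *Under Assumption 1, $\|\nabla\ell\|^2\le L/2$ and $\nabla\ell$ is $(L/\ell_*)$-Lipschitz.*

Define the momentum threshold $\gamma_*=\ell_*/\ell_1$. Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold. Fix $\theta\in[0,\gamma_*)$ and put $\kappa=(\ell_*-\theta\ell_1)/(1-\theta)$. There is $\rho>0$, depending only on $L,\ell_1,\ell_*,\bar\gamma,\theta$, with the following property. Let $\delta\in(0,1)$ and $\lambda=\log(8/\delta)$. If $\eta_t$ is nonincreasing and*
$$\eta_1(1+\sigma^2\lambda)+(\sigma^2+\sigma^4\lambda)\sum_t\eta_t^2+\sum_t\eta_t\big(\sigma^2\gamma_t+\sigma\omega+(\gamma_t-\theta)_+\big)\le\rho,\tag{2}$$
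*then, with probability at least $1-\delta$,*
$$\frac\kappa2\le v_{t,i}\le2\ell_1\ \text{ for all }t,i,\qquad \sum_t\eta_t\|\nabla f(x_t)\|^2\le\frac{16\ell_1^3}{\kappa}.$$
*The same holds for any initialization $v_0=w_0$ with $\|v_0-\ell_1\mathbf 1\|_\infty\le\kappa/4$.*

A run of length $T$ corresponds to $\eta_t=0$ for $t>T$. Put
$$R(T,\gamma,\lambda)=\frac1T+\frac\sigma{\sqrt T}+\sigma^2\gamma+\sigma^2\sqrt{\frac\lambda T},\qquad \hat\gamma_T=\frac1T\sum_{t\le T}\gamma_t.$$

In the next two corollaries we assume $\Gamma=\sum_t(\gamma_t-\theta)_+<\infty$ for some $\theta\in[0,\gamma_*)$. This covers every constant momentum below $\gamma_*$. It also covers the geometric and $\gamma/\sqrt t$ decays considered in [1], for any $\gamma<1$ and any value of $\gamma_*$. Constants depend on $\Gamma$, the parameters of $\rho$, and any bounds assumed in the statement. They do not depend on $d,T,\sigma,\delta$.

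**Corollary 1.** *Let Assumption 1 hold with $\omega=0$, and let $T\ge4$. Each of the following holds for a suitable constant learning rate.*

*(a) If $\lambda=\log(8/\delta)\le T$, then with probability at least $1-\delta$,*
$$\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2\le C\,R(T,\hat\gamma_T,\lambda).$$

*(b) If $\nabla f$ is bounded, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le C\,R(T,\hat\gamma_T,\log T)$.*

*(c) $\mathbb E\min_{t\le T}\|\nabla f(x_t)\|^2\le C\,R(T,\hat\gamma_T,1)$.*

The bias parameter $\omega$ allows the loss values to be sampled as well.

**Corollary 2.** *Let parts 1 and 3 of Assumption 1 hold, and let $\nabla f$ be bounded. Suppose that $f(x;Z)+c\ge\ell_*^2$, and that $f(x;Z)$ and $\nabla f(x;Z)$ are unbiased with uniformly bounded errors. Run $T\ge4$ steps with $u_t=\hat g_t/(2(\hat f_t+c)^{1/2})$, where $\hat f_t$ and $\hat g_t$ are the mean loss and gradient over $T$ fresh samples. Estimate $f(x_1)$ for the initialization from one further batch. Then a constant learning rate independent of $T$ gives*
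$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le \frac C{\sqrt N},\qquad N=T(T+1).$$

If one grants the bounds on the trajectory used in the proof in [1], a more routine argument improves the conditional rate.

**Proposition 1.** *Let Assumption 1 hold with $\omega=0$ and $\eta_t=\eta/\sqrt t$, where $\eta>0$. Suppose that almost surely $\|u_t\|\le W$, $\ell(x_t)\le W$ and $0<\kappa_0\le w_{t,i}\le W$ for all $t,i$. Then $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le C/\sqrt T$, with $C$ independent of $d$ and $T$.*

### 3.2 Lower Bounds

Fix $L>0$, $0<\ell_*<\ell_1$, $\bar\gamma<1$ and an arbitrary cap $\bar\eta>0$. Let $\sigma\in[0,1]$. A problem is *admissible* if:

- $\nabla f$ is $L$-Lipschitz, $x_1=0$, $\ell(0)=\ell_1$ and $\ell_*\le\ell\le3\ell_1$;
- the $\xi_t$ are independent and symmetric, with $\|\xi_t\|\le\sigma/2$.

Admissible problems satisfy parts 1 and 2 of Assumption 1 with $\omega=0$, and have bounded losses and gradients. In this subsection, the schedules may be any that satisfy part 3 and $\eta_t\le\bar\eta$. The learning rates need not be monotone.

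**Theorem 2.** *There are $c',\delta_0>0$, depending only on $L,\ell_1,\ell_*,\bar\gamma,\bar\eta$, with the following property. For every $T\ge2$ and every schedule, each statement below holds on some admissible problem.*

*(a) Given $\delta\in[e^{-T},\delta_0]$, with probability greater than $\delta$,*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge c'R(T,\gamma_T,\log(1/\delta)).$$

*(b) $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge c'R(T,\gamma_T,\log T)$.*

*(c) $\mathbb E\min_{t\le T}\|\nabla f(x_t)\|^2\ge c'R(T,\gamma_T,1)$.*

**Remark 1.** Theorem 2 matches Corollary 1 for constant momentum $\gamma<\gamma_*$ and for the two decaying schedules. For fixed $\sigma>0$ and the best learning rates, the worst-case orders are:

| Criterion | Constant $\gamma<\gamma_*$ | Decaying momentum |
|---|---|---|
| $\min_t\mathbb E\Vert\nabla f(x_t)\Vert^2$ | $\Theta(\gamma+\sqrt{\log T/T})$ | $\Theta(\sqrt{\log T/T})$ |
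| $\mathbb E\min_t\Vert\nabla f(x_t)\Vert^2$ | $\Theta(\gamma+1/\sqrt T)$ | $\Theta(1/\sqrt T)$ |

**Theorem 3.** *Fix an infinite schedule.*

*(a) If $\sigma>0$, some admissible problem with $d\le2$ has $\inf_t\mathbb E\|\nabla f(x_t)\|^2>0$.*

*(b) If $\lim_t\gamma_t>\gamma_*$, some noise-free admissible problem with $d=1$ has $\inf_t|f'(x_t)|>0$.*

**Remark 2.** By (a), the trajectory assumption cannot simply be deleted from Theorem 2 of [1], and the learning rate in Corollary 1(b) must depend on $T$. That assumption is printed in [1] as $\|v_T\|_1\ge c$. It has to be read coordinate-wise, as in the proof there, because adding unused coordinates to the example in (b) makes $\|v_T\|_1$ arbitrarily large.

**Remark 3.** Horizon-free guarantees do exist with high probability. Let $\omega=0$, $\sum_t\gamma_t<\infty$ and $\alpha>1/2$. The schedule $\eta_t=\eta/(\sqrt t\log^\alpha(t+1))$ satisfies (2) when $\eta$ is small enough for the given $\delta$. With probability $1-\delta$, it gives the rate $O(\log^\alpha T/\sqrt T)$ for all $T\ge2$ simultaneously.

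## 4 Conclusion

We have determined the worst-case non-convex rate of DecGD in the horizon, noise level, confidence level and constant momentum, without assuming that the loss based vector stays positive. Some questions remain.

- The critical momentum $\gamma=\gamma_*$ is not covered, and the dependence on $L,\ell_1,\ell_*$ is not optimized.
- The lower bounds do not cover learning rates chosen from the observed gradients.
- Our stalling examples deplete a single coordinate of $v_t$. Gradients spread over many coordinates may permit larger momentum.

## 5 Broader Impact

This work is theoretical. It shows that small DecGD updates need not indicate a small gradient, so practitioners should monitor $\min_iv_{t,i}$.

# Appendices

Throughout, put
$$h_t=2\eta_t,\qquad a_t=\nabla\ell(x_t),\qquad \Delta_t=x_{t+1}-x_t=-h_tw_tm_t,\qquad \beta=1-\bar\gamma,$$
with $\Delta_0=0$. Define $B_0=0$ and $B_t=1+\gamma_tB_{t-1}$, so that $1\le B_t\le1/\beta$ for $t\ge1$. For both settings of AMS we have, element-wise,
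$$\min_{j\le t}v_j\le w_t\le v_t,\qquad |w_{t+1}-w_t|\le|v_{t+1}-v_t|.\tag{3}$$

## A Proof of Lemma 1

Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)\le2L\ell^2$. Hence $\|\nabla\ell\|^2\le L/2$. The second claim follows from
$$\nabla\ell(x)-\nabla\ell(y)=\frac{\nabla f(x)-\nabla f(y)}{2\ell(x)}+\nabla\ell(y)\frac{\ell(y)-\ell(x)}{\ell(x)},$$
since each term has norm at most $L\|x-y\|/(2\ell_*)$. ∎

## B Proof of Theorem 1

We first record a dimension-free concentration inequality in the style of [14].

**Lemma 2.** *Let $d_t$ be adapted random vectors, and let $b_t\ge0$ be predictable. Suppose that $\mathbb E_{t-1}\exp(\|d_t\|^2/b_t^2)\le2$, with $d_t=0$ when $b_t=0$, and that $\sum_tb_t^2\le V$ almost surely. Then*
$$\mathbb P\Big(\sup_n\Big\|\sum_{t\le n}(d_t-\mathbb E_{t-1}d_t)\Big\|>\sqrt{8V\lambda}\Big)\le2e^{-\lambda}.$$

*Proof.* We may assume $V>0$. For $\alpha>0$, convexity of $z\mapsto\cosh(\alpha\sqrt z)$ gives
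$$\tfrac12\cosh(\alpha\|x+y\|)+\tfrac12\cosh(\alpha\|x-y\|)\le\cosh(\alpha\|x\|)\cosh(\alpha\|y\|).$$
Let $\tilde d_t$ be a conditionally independent copy of $d_t$. By Jensen's inequality and the symmetry of $d_t-\tilde d_t$,
$$\mathbb E_{t-1}\cosh(\alpha\|x+d_t-\mathbb E_{t-1}d_t\|)\le\cosh(\alpha\|x\|)\,\mathbb E_{t-1}\cosh(\alpha\|d_t-\tilde d_t\|).$$
The last factor is at most $\mathbb E_{t-1}\cosh(2\alpha\|d_t\|)\le e^{2\alpha^2b_t^2}$, because $\mathbb E_{t-1}\|d_t\|^{2j}\le j!\,b_t^{2j}$.

For the centered partial sums $M_n$, the process $\cosh(\alpha\|M_n\|)\exp(-2\alpha^2\sum_{t\le n}b_t^2)$ is therefore a supermartingale. The maximal inequality gives $\mathbb P(\sup_n\|M_n\|>r)\le2e^{2\alpha^2V-\alpha r}$. Take $r=\sqrt{8V\lambda}$ and $\alpha=r/(4V)$. ∎

We need two more elementary facts. First, suppose $y_0=0$ and $0\le y_t\le\bar\gamma y_{t-1}+z_t$, with $z_t\ge0$. For $p\in\{1,2\}$, convexity gives $y_t^p\le\bar\gamma y_{t-1}^p+\beta^{1-p}z_t^p$. Thus, for nonincreasing weights $\alpha_t\ge0$,
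$$\sum_{t\le n}\alpha_ty_t^p\le\beta^{-p}\sum_{t\le n}\alpha_tz_t^p.\tag{4}$$

Second, for deterministic $\alpha_t\in[0,\bar\alpha]$, Jensen's inequality gives $\mathbb E_{t-1}\exp(\alpha_t\|\xi_t\|^2/(\bar\alpha\sigma^2))\le e^{\alpha_t/\bar\alpha}$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,
$$\sum_t\alpha_t\|\xi_t\|^2\le\sigma^2\Big(\sum_t\alpha_t+\bar\alpha\lambda\Big).\tag{5}$$

We now prove the theorem. Take $\rho\le1$. Constants $C$ depend only on $L,\ell_1,\ell_*,\bar\gamma,\theta$. If $\sigma=0$, all noise terms below are omitted.

**Step 1: localization.** Let $\Omega_0$ be the whole space. For $n\ge1$, let $\Omega_n$ be the event that $v_t\in[\kappa/2,2\ell_1]^d$ for all $t\le n$ and
$$\sum_{t<n}h_t\|a_t\|^2\le\frac{2\ell_1}\kappa,\qquad \sum_{t\le n}h_t^2\|\xi_t\|^2\le\sigma^2\Big(\sum_{t\ge1}h_t^2+h_1^2\lambda\Big).$$
These events are adapted and decreasing. Lemma 1, (2), (3), and (4) applied to $\|m_t\|$ give the sure bounds
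$$\sum_t1_{\Omega_{t-1}}h_t\|a_t\|^2\le C,\qquad \sum_t1_{\Omega_t}\|\Delta_t\|^2\le S:=C\Big(h_1+\sigma^2\sum_th_t^2\Big).\tag{6}$$
By (2), we have $S\le C\rho$ and $\sigma^2\lambda S\le C\rho$.

**Step 2: the noise terms.** Let $\tilde w_t$ be the projection of $w_t$ onto $[0,2\ell_1]^d$. Define
$$d_t=1_{\Omega_{t-1}}h_ta_t\tilde w_t\xi_t,\qquad d_t'=1_{\Omega_{t-1}}\xi_t\Delta_{t-1}.$$
Then $\|d_t\|_1\le2\ell_11_{\Omega_{t-1}}h_t\|a_t\|\|\xi_t\|$. By (6), Lemma 2 applies to $\langle\mathbf 1,d_t\rangle$ and to $B_{t+1}d_t$ with $V=C\sigma^2h_1$. It applies to $d_t'$ with $V=\sigma^2S$. In each case $V\lambda\le C\rho$.

Also apply (5) with $\alpha_t=h_t^2$ and with $\alpha_t=h_t(\gamma_t+\omega/\sigma)$. The second choice gives
$$\sum_th_t(\gamma_t+\omega/\sigma)\|\xi_t\|^2\le C\rho.\tag{7}$$
All five estimates hold on an event of probability at least $1-8e^{-\lambda}=1-\delta$. We work on this event from now on.

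It remains to bound the conditional means. Let $\hat w_t$ be the value of $\tilde w_t$ obtained by replacing $\xi_t$ with zero. It is predictable, and $|\tilde w_t-\hat w_t|\le|\xi_t\Delta_{t-1}|$. Since $\mathbb E_{t-1}\|\xi_t\|^2\le\sigma^2$,
$$\begin{aligned}\sum_t\|\mathbb E_{t-1}d_t\|_1&\le\sum_t1_{\Omega_{t-1}}h_t\|a_t\|\big(\sigma^2\|\Delta_{t-1}\|+2\ell_1\omega\big)\\&\le C\Big(S\sigma^4\sum_th_t^2\Big)^{1/2}+C\Big(\omega^2\sum_th_t\Big)^{1/2}\le C\sqrt\rho.\end{aligned}$$
On $\Omega_n$, we use (4), (6), (7) and $2\|\xi_t\|\le\sigma+\|\xi_t\|^2/\sigma$ to get
$$\sum_{t\le n+1}\|\mathbb E_{t-1}d_t'\|\le\omega\sum_{t\le n}\|\Delta_t\|\le C\omega\sum_{t\le n}h_t(\|a_t\|+\|\xi_t\|)\le C\sqrt\rho.$$
Consequently, on $\Omega_n$,
$$\Big|\sum_{t\le n}\langle\mathbf 1,d_t\rangle\Big|+\Big\|\sum_{t\le n}B_{t+1}d_t\Big\|+\Big\|\sum_{t\le n}\xi_{t+1}\Delta_t\Big\|\le C\sqrt\rho.\tag{8}$$

The event $\Omega_1$ holds by the initialization and (5). We assume $\Omega_n$ and prove $\Omega_{n+1}$.

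**Step 3: descent.** Put $e_t=m_t-B_ta_t-\xi_t$. Then $e_1=0$ and
$$e_{t+1}=\gamma_{t+1}\big(e_t+\xi_t+B_t(a_t-a_{t+1})\big).$$
By Lemma 1, (4), (6) and (7),
$$\sum_{t\le n}h_t\|e_t\|^2\le C\sum_{t\le n}h_t\big(\gamma_t\|\xi_t\|^2+\|\Delta_t\|^2\big)\le C\rho.\tag{9}$$
For $t\le n$,
$$a_t\Delta_t=-h_tB_tw_ta_t^2-d_t-h_tw_ta_te_t.\tag{10}$$
Cauchy–Schwarz, (6) and (9) give $\sum_{t\le n}\|h_tw_ta_te_t\|_1\le C\sqrt\rho$.

Let $J=\sum_{t\le n}h_tB_t\langle w_t,a_t^2\rangle$. Summing the smoothness inequality for $\ell$ and using (6), (8) and (10) gives
$$\ell(x_{n+1})\le\ell_1-J+C\sqrt\rho,\qquad\text{so}\qquad J\le\ell_1-\ell_*+C\sqrt\rho.\tag{11}$$
For small $\rho$, it follows that $\ell(x_{n+1})\le2\ell_1$ and $\frac\kappa2\sum_{t\le n}h_t\|a_t\|^2\le J\le\ell_1$.

**Step 4: the loss based vector.** Expanding $m_{t+1}$ gives
$$v_{t+1}-v_t=B_{t+1}a_t\Delta_t+\gamma_{t+1}(\xi_t+e_t)\Delta_t+(a_{t+1}-a_t)\Delta_t+\xi_{t+1}\Delta_t.$$
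By (6), (7) and (9), the norms of the second terms sum to at most
$$C\sum_{t\le n}h_t\gamma_t\|\xi_t+e_t\|\big(\|a_t\|+\|\xi_t+e_t\|\big)\le C\sqrt\rho.$$
The norms of the third terms sum to at most $CS$. With (8) and (10), we obtain
$$\|v_{n+1}-v_1+A\|_\infty\le C\sqrt\rho,\qquad A:=\sum_{t\le n}B_{t+1}h_tB_tw_ta_t^2\ge0.\tag{12}$$

Let $B_t^+=(B_t-\frac1{1-\theta})_+$. Then $B_1^+=0$ and $B_t^+\le\bar\gamma B_{t-1}^++(\gamma_t-\theta)_+/(1-\theta)$. Thus $\sum_th_tB_{t+1}^+\le C\rho$, by (2) and (4). Lemma 1 and (11) now give, for every coordinate,
$$A_i\le\frac J{1-\theta}+C\rho\le\frac{\ell_1-\ell_*}{1-\theta}+C\sqrt\rho=\ell_1-\kappa+C\sqrt\rho.$$
Since $|v_{1,i}-\ell_1|\le\kappa/4$, (12) yields
$$\tfrac34\kappa-C\sqrt\rho\le v_{n+1,i}\le\ell_1+\tfrac14\kappa+C\sqrt\rho.$$
The constants do not depend on $n$, so a sufficiently small $\rho$ closes the induction. Finally,
$$\sum_t\eta_t\|\nabla f(x_t)\|^2=2\sum_th_t\ell(x_t)^2\|a_t\|^2\le\frac{16\ell_1^3}{\kappa}.\qquad∎$$

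## C Proof of Corollary 1

Fix $0<\rho'\le\min\{1,\rho/(5+\Gamma)\}$.

(a) Take $\eta=\rho'/(T\,R(T,\hat\gamma_T,\lambda))$. Each of
$$\eta,\quad\eta\sigma^2\lambda,\quad\sigma^2T\eta^2,\quad\sigma^4\lambda T\eta^2,\quad\eta\sigma^2T\hat\gamma_T$$
is at most $\rho'$; the second bound uses $\lambda\le T$. Hence (2) holds. Divide the conclusion of Theorem 1 by $\eta T$.

(b) Apply (a) with $\delta=1/T$. The failure event contributes at most $\sup\|\nabla f\|^2/T$.

(c) Put $R_1=R(T,\hat\gamma_T,1)$, $\eta=\rho'/(TR_1)$ and $Y=\min_{t\le T}\|\nabla f(x_t)\|^2$. We always have $Y\le\|\nabla f(x_1)\|^2\le2L\ell_1^2$, which settles $T<9$.

For $3\le\lambda\le\sqrt T$, the first $\lfloor T/\lambda\rfloor$ steps satisfy (2). Thus $\mathbb P(Y>C\lambda R_1)\le8e^{-\lambda}$. Integration gives $\mathbb EY\le CR_1+Ce^{-\sqrt T}\le CR_1$. ∎

## D Proof of Corollary 2

With $\hat\ell_t=(\hat f_t+c)^{1/2}\ge\ell_*$,
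$$\xi_t=\frac{\hat g_t-\nabla f(x_t)}{2\hat\ell_t}+a_t\frac{\ell(x_t)-\hat\ell_t}{\hat\ell_t}.$$
Hence $\|\xi_t\|\le C\|(\hat g_t-\nabla f(x_t),\hat f_t-f(x_t))\|$. Lemma 2, applied within the batch, bounds the conditional probability of $\|\xi_t\|>z$ by $2e^{-c'Tz^2}$. Integrating this tail shows that part 2 of Assumption 1 holds with $\omega=\sigma=C/\sqrt T$.

For $\delta=1/T$ and $\eta\le1$, the left side of (2) is then at most $C\eta$. By Chebyshev's inequality, the initial vector is within $\kappa/4$ of $\ell_1\mathbf 1$ in every coordinate with probability at least $1-C/T$. Condition on that vector and apply Theorem 1 with a small constant $\eta$. The success and failure events each contribute $O(1/T)$. ∎

## E Proof of Proposition 1

The hypotheses and (3) give $\|m_t\|\le C$ and $\|\Delta_t\|+\|w_{t+1}-w_t\|\le Ch_t$. For $j\le t$, therefore,
$$\|a_tw_t-a_jw_{j-1}\|\le C(t-j+1)h_j\le C(t-j+1)^{3/2}h_t.$$
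Also, $\mathbb E\langle a_jw_{j-1},u_j\rangle\ge\kappa_0\mathbb E\|a_j\|^2\ge0$.

The coefficient of $u_j$ in $m_t$ lies in $[0,\bar\gamma^{t-j}]$ and equals one for $j=t$. Thus $\mathbb E\langle a_tw_t,m_t\rangle\ge\kappa_0\mathbb E\|a_t\|^2-Ch_t$, and
$$\mathbb E\ell(x_{t+1})\le\mathbb E\ell(x_t)-\kappa_0h_t\mathbb E\|a_t\|^2+Ch_t^2.$$
Sum over $T/2\le t\le T$, where $\sum h_t\ge c'\sqrt T$ and $\sum h_t^2\le C$. The bounds $0\le\ell(x_t)\le W$ and $\|\nabla f(x_t)\|\le2W\|a_t\|$ finish the proof. ∎

## F Proof of Theorem 2

It suffices to force each term of $R$ on a separate problem and select the largest. We use $\|\nabla f\|\ge2\ell_*\|\nabla\ell\|$ throughout. Put $H_t=\sum_{j\le t}h_j$, $\bar h=2\bar\eta$ and $D=(\ell_1-\ell_*)/4$.

### F.1 Building admissible problems

Call $\phi$ *$k$-flat* if $\phi(0)=0$, $\|\nabla\phi\|^2\le k$ and $\nabla\phi$ is $k$-Lipschitz. Fix smooth functions $\psi,\chi$ on $\mathbb R$, with bounded first and second derivatives, such that:

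- $\ell_*\le\psi\le3\ell_1$, and $\psi(z)=\ell_1+z$ on $[-D,\ell_1]$;
- $|\chi|\le2D$, and $\chi(z)=z$ on $[-D,D]$.

For $k$-flat $\phi$ and $\tilde\phi$, consider
$$\ell=\psi\circ\phi\qquad\text{or}\qquad\ell(x,y)=\ell_1+\chi(\phi(x))+\chi(\tilde\phi(y)).\tag{13}$$
By the chain rule, $f=\ell^2-c$ has a $Ck$-Lipschitz gradient. Put $s=\sqrt k$ and $M=2s/\beta$. Fix $k\le1/4$ so small that
$$Ck\le L,\qquad \bar hM^2/\beta\le\tfrac12,\qquad \ell_1\bar hM/\beta\le1.\tag{14}$$

The *model run* on $\phi$ is Algorithm 1 with $x_1=0$ and $u_t=\nabla\phi(x_t)+\xi_t$, where $\|\xi_t\|\le s$. It agrees with the true run on $\psi\circ\phi$ as long as $\phi(x_t)\in[-D,\ell_1]$. In the second form of (13), the two coordinates evolve separately. Each agrees with its model run as long as the argument of its $\chi$ stays in $[-D,D]$.

In a model run, $|m_{t,i}|\le M$. By (1), (3) and (14),
$$0<w_t\le v_t,\qquad v_t/2\le v_{t+1}\le3v_t/2.\tag{15}$$

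### F.2 The term $1/T$

Consider the noise-free *ramp* $\phi(y)=-by$, with $0<b\le s$. Here $m_t=-bB_t$, and $v_t$ is nonincreasing. Hence
$$0\le by_t\le\frac{\ell_1b^2H_{t-1}}\beta,\qquad by_t=\sum_{j<t}\frac{v_j-v_{j+1}}{B_{j+1}}\le\ell_1.\tag{16}$$
With $b^2=c'/T$, we get $by_t\le D$ for all $t\le T$. The true run therefore has $|\ell'(y_t)|^2=c'/T$ throughout.

### F.3 The term $\sigma/\sqrt T$

Let $\sigma>0$. Following [9], we give each step its own noise coordinate. Put $r_j=h_j\ell_1\sigma s$ and $k'=k/(2+2\ell_1)$. Define $q_j\in[0,k'r_j^2/4]$ by
$$\sum_{j\le t}q_j=\min\Big\{\ell_1,\frac{k'}4\sum_{j\le t}r_j^2\Big\}.$$
Let $\phi_j$ be even, with $\phi_j(0)=0$ and $\phi_j'(z)=4q_jr_j^{-2}(\min\{z,r_j-z\})_+$ for $z\ge0$. Set $\phi_j=0$ if $r_j=0$. Then $\phi_j'$ is $k'$-Lipschitz, $(\phi_j')^2\le k'q_j$, and $\phi_j(z)=q_j$ for $|z|\ge r_j$. It follows that
$$\phi(y,z)=-by+\sum_{j\le T}\phi_j(z_j)$$
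is $k$-flat when $b^2\le k/2$.

For $j\le T$, let $\xi_j$ equal $\pm\sigma s$ in coordinate $z_j$, with a uniform sign, and zero elsewhere. That coordinate stays at zero until step $j$ and then jumps to $\mp r_j$. By (15), it can only move outward afterwards. Thus $\|\nabla\phi(x_t)\|=b$ and
$$\phi(x_{t+1})=-by_{t+1}+\sum_{j\le t}q_j\le\ell_1.$$

If the sum equals $\ell_1$, then $\phi(x_{t+1})\ge0$ by (16). Otherwise put $\tau^2=\sum_{j\le t}h_j^2$. By (16) and Cauchy–Schwarz,
$$\phi(x_{t+1})\ge-Cb^2\sqrt T\,\tau+c'\sigma^2\tau^2\ge-Cb^4T/\sigma^2.$$
This is at least $-D$ when $b^2$ is a small constant times $\sigma/\sqrt T$. So the true run has $\|\nabla\ell(x_t)\|^2=c'\sigma/\sqrt T$ for all $t\le T$, surely.

### F.4 The terms of order $\sigma^2$

The construction uses a rare run of positively correlated noise to deplete $v_t$. The iterate then reaches a steep region and cannot leave it.

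**Lemma 3.** *Let $0<\sigma\le1$, $\mu\in[0,1]$ and $r=\mu+\gamma_T>0$. There are an admissible problem on $\mathbb R^2$, a deterministic $T_0\le\infty$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge c'e^{-T\mu^2}$, such that:*

- *for $t\le T_0$, surely $\|\nabla f(x_t)\|^2\ge c'\sigma^2r$;*
- *for $T_0<t\le T$, on $\mathcal E$, $\|\nabla f(x_t)\|^2\ge c'\sigma^2$.*

*If $\sigma^2rH_{T-1}$ exceeds a suitable constant, the second statement holds for all $t>T_0$.*

*Proof.* It suffices to treat $\sigma=1$. Indeed, build a problem $(\tilde\ell,\tilde\xi)$ for the steps $\sigma^2h_t$, and put $\ell(x)=\tilde\ell(\sigma x)$ and $\xi_t=\sigma\tilde\xi_t$. The two runs satisfy $\tilde x_t=\sigma x_t$, $m_t=\sigma\tilde m_t$ and $v_t=\tilde v_t$, so gradients are multiplied by $\sigma$.

Define
$$\varepsilon=\frac D4,\qquad\alpha=\frac{s}{2M(1+\bar h)},\qquad\Lambda=\frac{3200\,\ell_1}{3\alpha s^2\varepsilon},\qquad\nu_t=\gamma_{t+1}+\mu+h_t.$$
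Note that $\nu_t\ge r$ for $t<T$. Let $n<T$ be the first index with $\sum_{t\le n}h_t\nu_t\ge\Lambda$.

If there is no such index, then $rH_{T-1}<\Lambda$. A ramp with squared slope $c'r$ then proves the lemma with $T_0=T$, by (16). Otherwise, with $\Lambda'=\Lambda+\bar h(2+\bar h)$,
$$\Lambda\le\sum_{t\le n}h_t\nu_t\le\Lambda',\qquad rH_n\le\Lambda',\qquad\sum_{t\le n}h_t^2\le\Lambda'.\tag{17}$$

Put $N=n+1$. Steps 1–5 concern only the first coordinate, which we denote by $x_t$. Its noise is uniform on $\{\pm s\}$ for $t\le N$ and zero afterwards. Let $b=c_1r$, where the constant $c_1\le\min\{s/2,(\log2)/(M\Lambda')\}$ is fixed in Step 4. The constants in Steps 1–3 do not depend on $c_1$.

**Step 1: depletion under a tilted law.** Consider the model run on $-bx$. Let $\mathbb Q$ be the law of $\xi_1,\dots,\xi_N\in\{\pm s\}$ under which $\xi_1$ is uniform and
$$\mathbb E_t\xi_{t+1}=\alpha(\mu+h_t)m_t\qquad(t\le n).$$
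These means have absolute value at most $s/2$. In Steps 1 and 2, expectations are under $\mathbb Q$. For $t\le n$ we have
$$\mathbb E_{t-1}m_t^2\ge\tfrac34s^2,\qquad\mathbb E_tm_{t+1}=\nu_t'm_t-b,\quad\text{where }\nu_t'=\gamma_{t+1}+\alpha(\mu+h_t)\in[\alpha\nu_t,\nu_t].$$

Let $U_t=v_t\prod_{j=t}^n(1+bMh_j)$. By (17), $v_t\le U_t\le2v_t$. By (1),
$$\mathbb E_tU_{t+1}\le U_t-\alpha h_t\nu_tw_tm_t^2.\tag{18}$$
Write $\underline v_t=\min_{j\le t}v_j$. From (3) and (15), $w_t\ge\underline v_{t-1}/2$. Hence $\mathbb E[w_tm_t^2]\ge\frac38s^2\mathbb E\underline v_N$. Summing (18) gives
$$\mathbb E\underline v_N\le\frac{16\ell_1}{3\alpha s^2\Lambda}=\frac\varepsilon{200}.$$

Each of the following events therefore has $\mathbb Q$-probability at most $1/10$:

1. $\underline v_N>\varepsilon/20$, by Markov's inequality.
2. $\underline v_N\le\varepsilon/20$ and $v_N>\varepsilon$, by optional stopping of the supermartingale $U_t$ from the first time that $v_t\le\varepsilon/20$.
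3. $\max_{t\le N}v_t>20\ell_1$, by the maximal inequality.

**Step 2: a lower bound on $v_t$ and a bound on $x_t$.** Write $v_{t+1}=v_t(1-z_t)$, where $z_t=h_t(w_t/v_t)m_tm_{t+1}$ and $|z_t|\le1/2$. Since $(1-z_t)^{-1}\le1+z_t+2z_t^2$ and $b,h_t\le\nu_t$,
$$\mathbb E_t[1/v_{t+1}]\le(1+Ch_t\nu_t)/v_t.$$
The maximal inequality gives $\mathbb Q(\underline v_N<\varepsilon')\le\varepsilon'e^{C\Lambda'}/\ell_1$. Fix a constant $\varepsilon'>0$ that makes this at most $1/10$.

Set $h_0=0$. On the predictable event $\{v_{t-1}\le20\ell_1\}$, we have $|\Delta_t|\le Ch_t$ and $|w_t-w_{t-1}|\le Ch_{t-1}$. On this event, for $t\le n$,
$$|\mathbb E_{t-1}\Delta_t|\le Ch_t(\gamma_t+\mu+h_{t-1}).$$
Since $\gamma_t$ is nonincreasing, $\sum_{t\le n}h_t(\gamma_t-\gamma_{t+1})\le\bar h$. Also, $\sum_{t\le n}h_th_{t-1}\le\sum_{t\le n}h_t^2$. By (17), the variables $1_{\{v_{t-1}\le20\ell_1\}}\Delta_t$, $t\le n$, thus have total absolute drift and total conditional variance at most $C$.

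Doob's inequality gives a constant $X$ such that
$$\mathbb Q\Big(\max_{t\le N}|x_t|>X,\ \max_{t\le N}v_t\le20\ell_1\Big)\le\frac1{10}.$$
Combining the five estimates, the event
$$\mathcal E=\Big\{\max_{t\le N}|x_t|\le X,\quad\underline v_N\ge\varepsilon',\quad v_N\le\varepsilon\Big\}$$
has $\mathbb Q(\mathcal E)\ge1/2$.

**Step 3: change of measure.** A random sign with mean $p$ has relative entropy at most $p^2$ with respect to a uniform sign. The chain rule and (17) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac14\sum_{t\le n}(\mu+h_t)^2\le\frac{T\mu^2+\Lambda'}2.$$
Data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Hence $\mathbb P(\mathcal E)\ge\frac14e^{-\Lambda'}e^{-T\mu^2}$.

**Step 4: the iterate is trapped.** Put $s_0=\min\{k,\beta\varepsilon'/(16(X+1))\}$, so that $s_0\le s/2$. Fix $c_1$ so that also $2c_1\le s_0$ and $2c_1(X+1)\le D/2$. Since $r\le2$, this gives $b\le s_0$ and $b(X+1)\le D/2$.

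Define a $k$-flat function $\phi$ by $\phi(0)=0$ and
$$-\phi'(x)=g(x):=\min\{s,\ b+k(x-X)_+\}.$$
Work on $\mathcal E$. The model run on $\phi$ agrees with the run above through time $N$.

Put $p_t=-m_t$. For $t\ge N$, write $p_t=p_t'+p_t''$, where $p_t'=p_N\prod_{j=N+1}^t\gamma_j$. Then $|p_t'|\le M\bar\gamma^{t-N}$, $p_N''=0$, and
$$b\le p_t''\le\beta^{-1}\max_{N<j\le t}g(x_j)\qquad(t>N).\tag{19}$$
In particular, there is a first time $N'\ge N$ with $p_{N'}\ge0$.

For $N\le t<N'$, we have $|p_t|\le M\bar\gamma^{t-N}$. By (1) and (14), $v_t\le e^{1/2}\varepsilon\le2\varepsilon$ on $[N,N']$. During this period, the iterate moves left by at most $2\varepsilon\bar hM/\beta\le1$. Thus $x_t\in[-X-1,X]$ and $|\phi(x_t)|\le D/2$ for all $t\le N'$.

For $t\ge N'$, we have $p_t\ge0$, so $x_t$ is nondecreasing. Since $g$ is nondecreasing,
$$v_t-v_{t+1}=p_{t+1}\Delta_t\ge g(x_{t+1})\Delta_t\ge\phi(x_t)-\phi(x_{t+1}).$$
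The total further decrease of $\phi$ is therefore at most $v_{N'}\le D/2$. Hence $|\phi(x_t)|\le D$ for all $t$.

**Step 5: the iterate reaches the steep region.** Put $X'=X+s_0/k\le X+1$. Suppose that $t>N$ and $x_j\le X'$ for all $j\le t$. Then $g(x_j)\le2s_0$ for these $j$, and $\sum_{N\le j<t}(\Delta_j)_+\le2X+2$. By (19),
$$v_{j+1}\ge(1-\bar hM^2\bar\gamma^{j+1-N})v_j-\frac{2s_0}\beta(\Delta_j)_+\qquad(N\le j<t).$$
Using (14), we get $v_j\ge\varepsilon'/2-4s_0(X+1)/\beta\ge\varepsilon'/4$ for $N\le j\le t$. By (3) and the definition of $\mathcal E$, the same bound holds for $w_j$.

Since $p_j\ge b-2M\bar\gamma^{j-N}$ for $j\ge N$,
$$2X+2\ge\frac{\varepsilon'}4\sum_{N\le j<t}h_jp_j\ge\frac{\varepsilon'}4\Big(b(H_{t-1}-H_n)-\frac{2\bar hM}\beta\Big).$$
With (17), this gives $rH_{t-1}\le C_1$ for a constant $C_1\ge\Lambda'$.

Let $T_0=\sup\{t:rH_{t-1}\le C_1\}$. If $t>T_0$, then $t>N$ and $x_j>X'$ for some $j\le t$. Necessarily $j>N'$, so $x_t\ge x_j$ and $g(x_t)\ge s_0$.

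**Step 6: the early iterates.** Use the second form of (13), with $\phi$ as above and a noise-free ramp $\tilde\phi$ of squared slope
$$r\min\{k/2,\ \beta D/(\ell_1C_1)\}.$$
By (16), the second partial derivative $\partial_y\ell$ has this square at every iterate $t\le T_0$. On $\mathcal E$, Steps 4 and 5 give $|\partial_x\ell|\ge s_0$ at every iterate $t>T_0$. ∎

On $\mathcal E$, Lemma 3 gives $\min_{t\le T}\|\nabla f(x_t)\|^2\ge c'\sigma^2(\mu+\gamma_T)$. For part (a) of Theorem 2, take $\mu^2=\log(1/\delta)/(2T)$. Then $\mathbb P(\mathcal E)\ge c'\sqrt\delta>\delta$ if $\delta_0$ is small enough. For part (c), take $\mu^2=1/T$.

The lemma also gives
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge c'\sigma^2\min\{\mu+\gamma_T,\ e^{-T\mu^2}\}.$$
If $\gamma_T>0$, the choice $\mu=0$ yields $c'\sigma^2\gamma_T$. The choice $\mu^2=\log T/(4T)$ yields $c'\sigma^2\sqrt{\log T/T}$, because $e^{-T\mu^2}=T^{-1/4}\ge\mu$. Together with Sections F.2 and F.3, this proves all three parts. ∎

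## G Proof of Theorem 3

(a) If $\sum_th_t<\infty$, a ramp with sufficiently small slope satisfies $by_t\le D$ for all $t$, by (16). Otherwise apply Lemma 3 with $\mu=1$ and with $T$ so large that its last sentence applies. On the resulting fixed problem, $\mathbb E\|\nabla f(x_t)\|^2\ge c'\sigma^2e^{-T}$ for every $t$.

(b) Let $\gamma=\lim_t\gamma_t>\gamma_*$. Then $B_t\ge(1-\gamma^t)/(1-\gamma)$, so $1/B_t\le1-\gamma+\gamma^t$. On the ramp, $0\le v_j-v_{j+1}\le\bar h\ell_1b^2/\beta^2$. By (16),
$$by_t\le(1-\gamma)\ell_1+\bar h\ell_1b^2/\beta^3\qquad\text{for all }t.$$
The condition $\gamma>\gamma_*$ means that $(1-\gamma)\ell_1<\ell_1-\ell_*$. In the definition of $\psi$, choose $D$ strictly between these two numbers, and reduce $k$ accordingly. For small $b$, we then have $by_t\le D$ for all $t$. Hence $|f'(y_t)|\ge2\ell_*b$ at every iterate. ∎
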